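\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Gra}{\mathrm{Gr}}
\newcommand{\Nus}{\mathrm{Nu}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\vphi}{\boldsymbol{\varphi}}

\title{Perfect mixing and temperature design by shape alone in the Boussinesq system at large Prandtl number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which temperature fields can be approximated by steady states of the two-dimensional Boussinesq system when the only design variable is the shape of the container. The walls are no-slip, their temperature is the restriction of a fixed Lipschitz function $T_d$, and holes and thin channels are allowed. The Rayleigh number $\Ra=\Gra\Pra$ tends to infinity with $\Gra\le\Ra^{1/40}$, so the Prandtl number is large. Unless $T_d$ is a nondecreasing function of height, every field allowed by the maximum principle is an $L^2$ limit of steady temperatures in connected containers that asymptotically fill the design region. If $T_d$ is such a function and is not constant, no uniform temperature is a limit of this kind. In the first case, the least temperature variance at prescribed area is $O(\Ra^{-1/70})$, and at bounded Grashof number the greatest heat flux is $\Ra^{1-o(1)}$. If $T_d$ is strictly monotone in some direction, the variance at prescribed area cannot decay faster than $\Ra^{-2/5}$, at any Prandtl number. The containers depend on $\Ra$, and we do not address uniqueness or stability of the steady states.
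\end{abstract}

\begin{keywords}
Shape optimization, Boussinesq equations, passive mixing, attainable states, heat transport.
\end{keywords}

\begin{AMS}
49Q10, 35Q35, 76D05, 76R10.
\end{AMS}

\section{Introduction}
This paper concerns the temperature fields that can be sustained in a buoyant, heat-conducting fluid by choosing the shape of its container. The fluid is two-dimensional and obeys the stationary Boussinesq equations. It sticks to the walls, and a wall placed at a point $x$ has temperature $T_d(x)$, where $T_d$ is a fixed function on a design region $D$. There is no stirring, pumping or internal heating.

The model is that of Ceretani, Hu, Mu and Rautenberg \cite{CHMR}, who seek the shape that minimizes the variance of the temperature. For small data and a bottom wall given by a Lipschitz graph, they prove that an optimal shape exists, and for smoother graphs they derive an optimality condition. Their computations lower the variance of the flat-bottomed container by about two percent, and they propose holes and channels as a next step. The underlying question is how much a passive design can achieve. Can shape alone make the temperature uniform?

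We show that asymptotically it can, and that it can also produce any other field compatible with the maximum principle. Let $D$ be bounded and convex, and let $T_d$ be Lipschitz and not constant. Call $T_d$ \emph{stably stratified} if it is a nondecreasing function of height alone. Let $\Ra=\Gra\Pra\to\infty$ with $\Gra\le\Ra^{1/40}$, which includes every fixed Grashof number. Our results are the following.
\begin{itemize}
\item[(i)] If $T_d$ is not stably stratified, every measurable $\theta$ with $\inf T_d\le\theta\le\sup T_d$ is an $L^2$ limit of steady temperatures in connected containers $\Omega$ with $|D\setminus\Omega|\to0$. If $T_d$ is stably stratified, no constant is such a limit (Theorem \ref{Thm:Main}).
\item[(ii)] If $T_d$ is not stably stratified, the least variance at a prescribed area is at most $C\Ra^{-1/70}$ (Theorem \ref{Thm:Mixing}). If $T_d$ is strictly monotone in some direction, it is at least $c\Ra^{-2/5}$, with no restriction on $\Gra$ (Theorem \ref{Thm:Lower}).
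\item[(iii)] If $T_d$ is not stably stratified and $\Gra$ is bounded, the greatest convective heat flux over all containers lies between $c\Ra/(\log\Ra)^6$ and $C\Ra$ (Theorem \ref{Thm:Flux}).
\end{itemize}
The positive results have three limitations. The containers depend on $\Ra$ and consist of thin channels with many holes, so they lie outside the graph class of \cite{CHMR}. The Prandtl number is large. Finally, we construct one steady state in each container, and there may be others.

Result (i) has no counterpart for pure conduction. There the temperatures of all shapes form a precompact subset of $L^2$, whose closure is described by the relaxation theory of Buttazzo and Dal Maso \cite{BDM}. For natural convection, topology optimization has been studied numerically; see \cite{AASS}. Another line of work optimizes heat transfer over all incompressible flows of a given power, with fixed walls \cite{TD} or variable ones \cite{Al,PA}. Those flows need not be driven by buoyancy. For Boussinesq flow between isothermal rough walls, Goluskin and Doering \cite{GD} bound the heat flux by $C\Ra^{1/2}$, with $C$ depending on the geometry, and simulations approach this exponent over a finite range \cite{TSW}. The survey \cite{No} points out the lack of lower bounds. Larger exponents have been reported in computations for a thin loop \cite{TY}, and in asymptotic solutions driven by internal sources and sinks \cite{MLBG}. We know of no earlier rigorous result of the types (i)--(iii).

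The design combines two familiar devices. One is the thermosyphon, a closed loop in which heating and cooling drive a circulation \cite{We}. The other is the branching heat exchanger \cite{Be,FM}. A small exchanger resets a fast stream to the local value of $T_d$. Hot exchangers placed low, in alternation with cold ones placed high, act as a pump. The pump then sends fluid of a chosen temperature through long channels so quickly that their walls hardly affect it. The main task is to turn this picture into an exact solution, because buoyancy inside the channels is strong enough, a priori, to reverse the flow. We prevent this by tapering each channel into a narrow throat at both ends, truncating the buoyancy, and proving that the truncation is inactive.

Section \ref{Sec:Model} presents the model. Section \ref{Sec:Problem} formulates the design problem and proves the two negative results. Section \ref{Sec:Circuits} constructs the containers, and Section \ref{Sec:Steady} the steady states in them. The main theorems follow in Section \ref{Sec:Main}, and Section \ref{Sec:Conclusion} lists open questions.

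\section{The Boussinesq system}\label{Sec:Model}
Here we fix the notation and record the basic estimates. Let $D\subset(0,1)^2$ be a nonempty open convex set, and let $T_d$ be Lipschitz on $\overline D$ with constant $\Lambda$. For an open set $\Omega\subset D$ and $\ee=(0,1)$, consider
\begin{align}
\label{eq:u}\Pra^{-1}\uu\cdot\nabla\uu-\Delta\uu+\nabla p&=\Ra\,T\ee,\qquad\nabla\cdot\uu=0&&\text{in }\Omega,\\
\label{eq:T}\uu\cdot\nabla T-\Delta T&=0&&\text{in }\Omega,\\
\label{eq:bc}\uu=0,\qquad T&=T_d&&\text{on }\partial\Omega.
\end{align}
This is the system of \cite{CHMR} without sources, after multiplying the velocity by $\mathrm{Re}\,\Pra$ and setting $\Ra=\Gra\Pra$. The Reynolds number $\mathrm{Re}$ drops out.

Let $V(\Omega)=\{\vv\in H^1_0(\Omega;\mathbb R^2):\nabla\cdot\vv=0\}$. A \emph{weak solution} is a pair $\uu\in V(\Omega)$, $T\in T_d+H_0^1(\Omega)$ that satisfies \eqref{eq:u} tested with $V(\Omega)$ and \eqref{eq:T} tested with $H^1_0(\Omega)$. We extend $\uu$ by zero outside $\Omega$, and $T$ by $T_d$ on $D\setminus\Omega$. Norms without a subscript are those of $L^2(\Omega)$. The temperature variance and the convective heat flux are
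\[
J=\|T-\bar T\|^2,\quad\text{where }\bar T=\frac1{|\Omega|}\int_\Omega T\,dx,\qquad\text{and}\qquad\Nus=\int_\Omega u_2T\,dx.
\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $T_d$.

\begin{lemma}[Basic estimates]\label{Lem:Basic}
For each $\uu\in V(\Omega)$, equation \eqref{eq:T} has a unique solution in $T_d+H^1_0(\Omega)$, and
\begin{equation}\label{eq:basicT}
\inf_DT_d\le T\le\sup_DT_d,\qquad\|\nabla T\|^2\le C(1+\|\nabla\uu\|).
\end{equation}
Every weak solution of \eqref{eq:u}--\eqref{eq:bc} satisfies
\begin{equation}\label{eq:basicu}
\|\nabla\uu\|^2=\Ra\,\Nus,\qquad\|\nabla\uu\|\le C\Ra\,J^{1/2},\qquad\Nus\le C\Ra.
\end{equation}
\end{lemma}

\begin{proof}
The convective terms are antisymmetric, so the Lax--Milgram lemma applies to \eqref{eq:T}. Testing with $(T-\sup T_d)_+$ and $(\inf T_d-T)_+$ gives the maximum principle. Testing with $T-T_d$ gives $\|\nabla T\|^2=\int_\Omega(\nabla T-T\uu)\cdot\nabla T_d$, which proves \eqref{eq:basicT}. Testing \eqref{eq:u} with $\uu$ gives the identity in \eqref{eq:basicu}. The two inequalities follow from $\int u_2=0$, Poincar\'e's inequality and the boundedness of $T$.
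\end{proof}

\section{The shape optimization problem}\label{Sec:Problem}
We admit containers of arbitrary topology, and we optimize over containers and steady states together. The constructions will take place in the regime
\begin{equation}\label{eq:regime}
\Gra\le\Ra^{1/40}.
\end{equation}

\begin{definition}[Admissible domains and attainable temperatures]
Let $\mathcal O$ be the class of connected open subsets of $D$. A function $\theta\in L^2(D)$ is \emph{attainable} if, for every $\eta>0$ and all parameters satisfying \eqref{eq:regime} with $\Ra$ sufficiently large, there are $\Omega\in\mathcal O$ and a weak solution in $\Omega$ such that
\[
|D\setminus\Omega|<\eta\qquad\text{and}\qquad\|T-\theta\|_{L^2(D)}<\eta.
\]
For $0<m<|D|$, let $J_*(m)$ be the infimum of $J$ over all $\Omega\in\mathcal O$ with $|\Omega|=m$ and all weak solutions in $\Omega$.
\end{definition}

By Lemma \ref{Lem:Basic}, attainable functions belong to
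\[
\mathcal K=\{\theta\in L^2(D):\inf_DT_d\le\theta\le\sup_DT_d\text{ a.e.}\}.
\]
We say that $T_d$ is \emph{stably stratified} if $T_d(x)=f(x_2)$ with $f$ nondecreasing. By continuity, this fails exactly when there are points $p^\pm\in D$ such that
\begin{equation}\label{eq:unstable}
p^+\text{ is strictly lower than }p^-\qquad\text{and}\qquad T_d(p^+)>T_d(p^-).
\end{equation}
Stable stratification is an obstruction at all parameter values. The proof uses a regularized form of the available potential energy density of \cite{HM}.

\begin{theorem}[Stably stratified walls]\label{Thm:Stable}
If $T_d$ is stably stratified, then every weak solution in every open set $\Omega\subset D$ satisfies $\|\nabla T\|_{L^2(D)}\le\Lambda|D|^{1/2}$, for all $\Gra,\Pra>0$.
\end{theorem}

\begin{proof}
Extend $f$ to a nondecreasing $\Lambda$-Lipschitz function on $\mathbb R$. For $\delta>0$, let $g$ be the inverse of $z\mapsto f(z)+\delta z$. Then $g$ is Lipschitz and $g'\ge(\Lambda+\delta)^{-1}$. For $0\le z\le1$, set
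\[
\Phi(t,z)=(g(t-\delta)-z)_+-(z-g(t+\delta))_+,\qquad E(t,z)=\int_{f(z)}^t\Phi(t',z)\,dt'.
\]
The function $\Phi(\cdot,z)$ vanishes exactly on an interval of length $2\delta$ that contains $f(z)$, and $\partial_z\Phi=-1$ elsewhere. Hence $\Phi(T,x_2)\in H^1_0(\Omega)$ and $|\partial_zE+t-f(z)|\le2\delta$. Both $\uu\cdot\nabla[E(T,x_2)]$ and $u_2f(x_2)$ have integral zero. Therefore
\[
\int_\Omega\Phi\,\uu\cdot\nabla T=-\int_\Omega u_2\,\partial_zE\ge\Nus-2\delta\|\uu\|_{L^1}\ge-2\delta\|\uu\|_{L^1}.
\]
Testing \eqref{eq:T} with $\Phi(T,x_2)$ now gives
\[
\int_{\{\Phi\ne0\}}\Big(\frac{|\nabla T|^2}{\Lambda+\delta}-\partial_2T\Big)\le2\delta\|\uu\|_{L^1}.
\]
The set $\{\Phi\neq0\}$ lies between $\{|T-T_d|>2\delta\}$ and $A=\{T\ne T_d\}$. Letting $\delta\to0$ yields $\int_A|\nabla T|^2\le\Lambda\int_A\partial_2T$, and so $\int_A|\nabla T|^2\le\Lambda^2|A|$. Outside $A$ we have $|\nabla T|\le\Lambda$ a.e.
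\end{proof}

The second obstruction limits the rate of mixing. As is customary for steady planar flows (see, e.g., \cite{NPR}), we localize with functions of the stream function.

\begin{theorem}[Lower bound for the variance]\label{Thm:Lower}
Assume that $T_d$ is strictly increasing in $D$ along some fixed direction, and let $m>0$. There is $c=c(T_d,m)>0$ such that every weak solution in every open set $\Omega\subset D$ with $|\Omega|\ge m$ satisfies
\[
J\ge c(1+\Ra)^{-2/5}\qquad\text{for all }\Gra,\Pra>0.
\]
\end{theorem}

\begin{proof}
In this proof the constants may depend on $m$, and we may assume that $J$ is small. Put $U=1+\|\nabla\uu\|$, and write $\uu=\nabla^\perp\psi$ with $\psi\in H^2(\mathbb R^2)$ vanishing outside $D$. The level sets of $T_d$ are null. By compactness, there is $\mu>0$ with $|\{|T_d-t|\le2\mu\}|\le m/2$ for every $t$. By Chebyshev's inequality, the set
\[
S=\{x\in\Omega:|T_d-\bar T|>2\mu,\ |T-\bar T|\le\mu\}
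\]
has measure at least $m/4$.

Consider lines in the given direction. On almost every such line, $T$ and $\uu$ are absolutely continuous and equal $T_d$ and $0$ outside $\Omega$. By Chebyshev's inequality again, a family of these lines of measure at least $c$ has three properties: the line meets $S$, its intersection with $\Omega\cap\{|T-\bar T|>\mu\}$ has length at most $CJ$, and the integral of $|\nabla\uu|^2$ along it is at most $CU^2$.

Take such a line and a point $x\in S$ on it. Suppose that $T_d(x)>\bar T+2\mu$; the other case is symmetric. Start from $\partial D$ on the side where $T_d$ is larger, move toward $x$, and stop when $T$ first equals $\bar T+\mu$. The part of this segment in $\Omega$ has length at most $CJ$, and $T$ varies by at least $\mu$ on it. In particular $J>0$. Also $|\uu|\le CJ^{1/2}U$ and $|\psi|\le CJ^{3/2}U$ on the segment. Put $q=AJU$ with $A$ a large constant. The Cauchy--Schwarz inequality and integration over the lines give
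\begin{equation}\label{eq:layer}
\int_{\Omega\cap\{|\psi|\le q\}}|\nabla T|^2\ge\frac cJ,
\end{equation}
with $c$ independent of $A$.

Multiplying $\Delta\psi$ by a truncation of $\psi$ shows that $\int_{\{|\psi|<2q\}}|\uu|^2\le CqU$. Let $F=\min\{1,(2-|\psi|/q)_+\}$, and test \eqref{eq:T} with $(T-T_d)F^2$. Since $\uu\cdot\nabla F=0$, the convective term equals $\int(T-\bar T)F^2\,\uu\cdot\nabla T_d$. Thus
\[
\int_\Omega F^2|\nabla T|^2\le C\Big(1+\frac Uq+(JqU)^{1/2}\Big)=C\Big(1+\frac1{AJ}+A^{1/2}JU\Big).
\]
Fix $A$ large. For small $J$, \eqref{eq:layer} and \eqref{eq:basicu} give $1\le CJ^2U\le CJ^2(1+\Ra J^{1/2})$, which proves the claim.
\end{proof}

\section{Exchangers and circuits}\label{Sec:Circuits}
In this section we build the containers and estimate their resistance to flow. Two small absolute constants, $c_1$ and $\varepsilon$, are fixed in the course of the proofs. The geometry depends on lengths $\rho$ and $w$, and on
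\begin{equation}\label{eq:param}
n=\lceil3\log\Ra\rceil,\qquad b=\frac{c_1\rho}n\le w,\qquad\alpha=\Big(\frac bw\Big)^3.
\end{equation}
We assume throughout that $\Ra$ is large.

\subsection{The exchanger}
Let $a=1/(4n)$. The \emph{children} of the cell $[0,1]^2$ are the four cells $[a,\frac12-a]^2+\{0,\frac12\}^2$. The \emph{inlet} of a cell is its lower left corner, and the \emph{outlet} is its upper right corner. The \emph{supply comb}
\[
\big(\{0\}\times[0,\tfrac12+a]\big)\cup\big([0,\tfrac12+a]\times\{a,\tfrac12+a\}\big)
\]
joins the inlet to the inlets of the children. Its reflection in the center of the cell is the \emph{return comb}, which joins their outlets to the outlet.

Start from a cell of side $\rho$ and iterate $n$ times. Generation $k$ has $4^k$ cells of side $\rho_k=2^{-k}(1-1/n)^k\rho$, and $2^{-k}\rho/4\le\rho_k\le2^{-k}\rho$. Put $r_k=c_1\rho_k/n$, so that $r_0=b$. The \emph{pipes} of generation $k<n$ are the open $r_k$-neighborhoods of the combs of that generation. The pipes of generation $n$ are the $r_n$-neighborhoods of the inlet-to-outlet diagonals of the last cells, and their middle thirds are called \emph{capillaries}. The \emph{exchanger} is the union of all the pipes.

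In a cell of generation $k<n$, the following facts can be read off the coordinates. The two combs are $2a\rho_k$ apart. The children are $2a\rho_k$ apart, and $a\rho_k$ away from the boundary of the cell. Neither comb enters the interior of a child. The supply comb is at least $a\rho_k$ away from the upper two thirds of each child, and the return comb is equally far from the lower two thirds. Since $r_k=4c_1a\rho_k$, a small choice of $c_1$ gives the following properties.
\begin{itemize}
\item[(E1)] Each capillary is a straight channel of half-width $r_n$ and length at least $nr_n$, which meets no other pipe. Removing the capillaries separates the supply side of the exchanger from the return side.
\item[(E2)] A disc of radius $a\rho_k/8$ centered in a pipe of generation $k$ meets only a bounded number of straight pieces of pipe, all of generations $k-1$, $k$ or $k+1$.
\end{itemize}

\subsection{The circuit}
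Let $\Gamma\subset D$ be an oriented simple closed polygon of length $L$, with horizontal and vertical sides. Mark points $p_1,\dots,p_K$, in cyclic order, on its vertical sides. The vertices and marked points divide $\Gamma$ into \emph{edges}, which we require to have length at least $4\rho$. At each $p_j$, remove from $\Gamma$ the segment of length $\sqrt2\rho$ centered there. In its place insert an exchanger, rotated so that $\Gamma$ arrives at its inlet and leaves from its outlet. Surround the rest of $\Gamma$ by its open $b$-neighborhood, which we call the \emph{tube}.

Along selected edges the tube is widened. Let $I$ be such an edge with a length $2\rho$ removed at each end, and assume $|I|\ge2w/\varepsilon$. Use a coordinate $t$ along $\Gamma$ and a coordinate $y$ across it. The \emph{duct} on $I$ is
\[
\{t\in I,\ |y|<h(t)\},\qquad h(t)=b+(w-b)\,\beta\big(\varepsilon\operatorname{dist}(t,\partial I)/w\big),
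\]
where $\beta$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Outside the ducts we put $h=b$. Then
\begin{equation}\label{eq:slow}
|h'|+|hh''|+|h^2h'''|\le C\varepsilon.
\end{equation}

\begin{definition}[Circuit]
The union $\Omega$ of the widened tube and the exchangers is a \emph{circuit} if $\overline\Omega\subset D$, the tubes of nonadjacent sides are at least $b$ apart, and each disc $B(p_j,2\rho)$ meets only its own exchanger and the tube of its own side.
\end{definition}

Every circuit belongs to $\mathcal O$. We denote the union of its ducts by $G$, and set
\[
\ell=\operatorname{length}(\Gamma\cap\{h<w\})+Kn\rho,\qquad R=L/w^3.
\]
Let $\Sigma_j$ be the horizontal cross-section of the tube at distance $\rho$ downstream of $p_j$, and let $z_j$ be its height. The \emph{nominal temperature} $T_0$ equals $T_j:=T_d(p_j)$ on the part of $\Omega$ between $\Sigma_j$ and $\Sigma_{j+1}$, with indices modulo $K$. A field $\vv\in V(\Omega)$ has the same flux $Q(\vv)$ through every cross-section of the tube. The divergence theorem, applied to $x_2\vv$, gives
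\begin{equation}\label{eq:P}
\int_\Omega T_0v_2\,dx=P\,Q(\vv),\qquad\text{where}\quad P=\sum_{j=1}^KT_j(z_{j+1}-z_j).
\end{equation}
Thus $P$ is the pressure head supplied by buoyancy. Note that $|P|\le CL$. The next lemma shows that $R$ is the resistance of the circuit.

\begin{lemma}[Resistance of a circuit]\label{Lem:Geometry}
Assume $\ell\le\alpha L$ and $\alpha\le1/2$. Then $Lw\le1$ and $|\Omega\setminus G|\le Cb\ell$. Every $\vv\in V(\Omega)$ satisfies
\[
\|\vv\|_{L^2(\Omega\setminus G)}\le Cb\|\nabla\vv\|,\qquad\|\vv\|\le Cw\|\nabla\vv\|,\qquad|Q(\vv)|\le CR^{-1/2}\|\nabla\vv\|.
\]
Moreover, there is $\vphi\in V(\Omega)$ with $Q(\vphi)=1$ and $\|\nabla\vphi\|^2\le CR$.
\end{lemma}

\begin{proof}
We have $h=w$ along a length at least $L/2$, so $Lw\le|\Omega|\le1$. Each generation of an exchanger has area at most $C4^k\rho_kr_k\le C\rho b$, which gives the bound on $|\Omega\setminus G|$.

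By (E2) there is an absolute constant $M$ such that, for small $c_1$, the set $\Omega$ fills at most half of any disc of radius $Mr_k$ centered in a pipe of generation $k$. Cover these pipes, in all exchangers at once, by such discs with bounded overlap. Poincar\'e's inequality bounds the $L^2$ norm of $\vv$ on them by $Cr_k\|\nabla\vv\|$, and $\sum_kr_k\le2b$. In the tube we use Poincar\'e's inequality on cross-sections, and on discs of radius $Cb$ at the vertices. This proves the first two inequalities. On each cross-section with $h=w$ we have $Q(\vv)^2\le Cw^3\int|\nabla\vv|^2dy$, and integration in $t$ proves the third.

To construct $\vphi$, let a unit current run along $\Gamma$ and along the combs and diagonals, divided equally among the children of each cell. Mollify it with a radial kernel, at radius $b/2$ on $\Gamma$ and at radius $r_k/2$ in generation $k$. At an inlet or outlet of generation $k\ge1$, the resulting divergence is $\pm4^{-k}$ times the difference of two radial kernels of unit mass. Cancel it by the radial field with that divergence. This field is supported in the disc of radius $r_{k-1}/2$ and has Dirichlet energy at most $C16^{-k}r_k^{-2}$. The energy of generation $k$ in one exchanger is therefore at most
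\[
C\,4^k16^{-k}\rho_kr_k^{-3}\le C\rho/b^3.
\]
By (E2), the supports of the different generations have bounded overlap. On a straight part of the tube, the field has a stream function $H(y/b)$ with $H$ a fixed smooth step. In the ducts we replace it by $H(y/h(t))$. The result lies in $V(\Omega)$ and has unit flux. By \eqref{eq:slow},
\[
\|\nabla\vphi\|^2\le C(L/w^3+\ell/b^3)\le CR.
\]
\end{proof}

\section{Steady circulation in a circuit}\label{Sec:Steady}
We now prove that a circuit with enough pressure head carries a steady state whose temperature is close to $T_0$. Throughout this section we consider a sequence of parameters with $\Ra\to\infty$, and a circuit for each member of the sequence. We assume that $P>0$, that $K$, $P$ and $1/P$ remain bounded, and that
\begin{equation}\label{eq:hyp}
\ell\le\alpha L\le c_0P,\qquad w+\rho\le\alpha,\qquad\liminf w\,\Ra^{1/70}>0,\qquad\Gra\,w^2\to0.
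\end{equation}
Here $c_0>0$ is a small constant depending only on $T_d$, chosen after $c_1$ and $\varepsilon$. Since $P\le CL$, we have $\alpha\le Cc_0\le1/2$, and $L$ is bounded below. All assertions hold for sufficiently large $\Ra$. The constants implied by $\lesssim$ and $\gtrsim$ may depend on the sequence, whereas $c$ and $C$ do not.

We first truncate the buoyancy in the ducts. Put $\sigma=\alpha b^{2/3}$, and for $T\in L^3(\Omega)$ define
\[
\vartheta=\mathbf 1_G\operatorname{sgn}(T-T_0)\,(|T-T_0|-2\Lambda\rho)_+,\qquad
\widetilde T=T-\Big(1-\frac{\sigma}{\|\vartheta\|_{L^3}}\Big)_+\vartheta,
\]
with $\widetilde T=T$ if $\vartheta=0$. The map $T\mapsto\widetilde T$ is continuous in $L^3$, and $\widetilde T$ lies between $T$ and $T_0$. Moreover,
\begin{equation}\label{eq:trunc}
\big\|(|\widetilde T-T_0|-2\Lambda\rho)_+\big\|_{L^3(G)}\le\sigma.
\end{equation}
The \emph{truncated system} is \eqref{eq:u}--\eqref{eq:bc} with $\widetilde T$ in place of $T$ in \eqref{eq:u}. A solution of it solves the original system if $\|\vartheta\|_{L^3}\le\sigma$.

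\begin{lemma}[Size of the flux]\label{Lem:Flux}
The truncated system has a weak solution $(\uu,T)$. Its flux $Q=Q(\uu)$ satisfies
\begin{equation}\label{eq:flux}
Q\ge c\,\Ra\,P/R,\qquad c\,\Ra^2P^2/R\le\|\nabla\uu\|^2\le2\Ra\,PQ.
\end{equation}
\end{lemma}

\begin{proof}
Given $\vv\in V(\Omega)$, solve \eqref{eq:T} with velocity $\vv$. Then solve the linear problem $\Pra^{-1}\vv\cdot\nabla\uu-\Delta\uu+\nabla p=\Ra\,\widetilde T\ee$ in $V(\Omega)$. Since $\widetilde T$ is bounded, $\|\nabla\uu\|\le C\Ra$. The ball defined by this inequality is convex and compact in $L^4$, and $\vv\mapsto\uu$ is continuous on it in the $L^4$ topology. Schauder's theorem gives a solution.

By \eqref{eq:trunc}, $\rho\le\alpha$ and $b^2\le|G|\le2Lw$, we have
\begin{equation}\label{eq:L2}
\|\widetilde T-T_0\|_{L^2(G)}\le C\alpha(Lw)^{1/2}.
\end{equation}
Hence \eqref{eq:P}, Lemma \ref{Lem:Geometry} and \eqref{eq:hyp} give, for every $\vv\in V(\Omega)$,
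\begin{align}\label{eq:force}
\Big|\int_\Omega\widetilde Tv_2-PQ(\vv)\Big|&\le C\big(\alpha(Lw^3)^{1/2}+(\ell b^3)^{1/2}\big)\|\nabla\vv\|\notag\\
&\le C\alpha LR^{-1/2}\|\nabla\vv\|\le Cc_0PR^{-1/2}\|\nabla\vv\|.
\end{align}
Testing the momentum equation with $\uu$ yields
\begin{equation}\label{eq:energy}
\|\nabla\uu\|^2\le\Ra\,PQ+Cc_0\Ra\,PR^{-1/2}\|\nabla\uu\|.
\end{equation}
In particular $\|\nabla\uu\|\le C\Ra\,PR^{-1/2}$. The quantity $Y=w\|\nabla\uu\|$ therefore satisfies
\[
Y/\Pra\le C\,\Gra\,Pw^2\to0.
\]
Next test with the field $\vphi$ of Lemma \ref{Lem:Geometry}. Ladyzhenskaya's inequality gives $\|\uu\|_{L^4}^2\le Cw\|\nabla\uu\|^2$. For small $c_0$, \eqref{eq:force} then implies
\[
\tfrac12\Ra\,P\le(1+CY/\Pra)\|\nabla\uu\|\,\|\nabla\vphi\|\le CR^{1/2}\|\nabla\uu\|.
\]
This is the lower bound on $\|\nabla\uu\|$. For small $c_0$, it shows that the last term of \eqref{eq:energy} is at most $\frac12\|\nabla\uu\|^2$. The other inequalities in \eqref{eq:flux} follow.
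\end{proof}

We fix this solution for the rest of the section. By \eqref{eq:hyp}, \eqref{eq:flux} and Lemma \ref{Lem:Geometry},
\begin{equation}\label{eq:sizes}
Q\gtrsim\Ra\,w^4\to\infty,\qquad\alpha\Ra\,w^3\le Cc_0Q,\qquad Q\le CY,\qquad Y^2/\Pra=o(Q).
\end{equation}

The next lemma uses the local regularity of the Stokes system \cite[Theorems IV.4.1 and IV.5.1]{Ga}, in the following form. Consider a piece of channel of unit size whose two walls are uniformly $C^2$ graphs. Suppose that $\vv\in H^1$ vanishes on the walls and solves the Stokes system with force $\ff\in L^r$, $1<r<\infty$. Then, on any shorter piece,
\begin{equation}\label{eq:stokes}
\|\vv\|_{W^{2,r}}\le C(\|\ff\|_{L^r}+\|\nabla\vv\|_{L^2}),
\end{equation}
where the norms on the right are taken over the whole piece. We combine this with a weighted estimate of Saint-Venant type; compare \cite{HW}.

\begin{lemma}[Absence of backflow]\label{Lem:Backflow}
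In every duct, the component $u_\parallel$ of $\uu$ along $\Gamma$ satisfies
\[
u_\parallel(t,y)\ge\frac{Q\,(h(t)-|y|)}{2h(t)^2}.
\]
\end{lemma}

\begin{proof}
Let $\hat I$ be the segment $I$ of the duct, extended by $\rho/2$ at each end. For $t\in\hat I$, the \emph{box} at $t$ is the part of the tube within axial distance $h(t)$ of $t$. Define
\[
[\ff]=\sup_{t\in\hat I}\,h(t)^3\big(\text{mean of }|\ff|^3\text{ over the box at }t\big)^{1/3}.
\]
On a box we divide lengths by $h(t)$ and multiply velocities by $h(t)$. Forces are then multiplied by $h(t)^3$, and \eqref{eq:stokes} applies with an absolute constant by \eqref{eq:slow}.

The function $T_0$ is constant near $\hat I$, so it can be absorbed in the pressure. Boxes have area at least $cb^2$, and those that leave the duct have $h\le Cb$. Thus \eqref{eq:trunc} and \eqref{eq:sizes} give
\[
[\Ra(\widetilde T-T_0)\ee]\le C\Ra(\alpha w^3+b^3)\le Cc_0Q,
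\]
and the same holds for boxes enlarged by a fixed factor. The rescaled velocity has Dirichlet norm at most $Y$, so its convective derivative has $L^{3/2}$ norm at most $CY^2$. By \eqref{eq:stokes}, its $W^{2,3/2}$ norm is at most $C(Y+Q+Y^2/\Pra)\le CY$. Since $W^{2,3/2}\subset W^{1,6}\cap L^\infty$, we obtain
\[
[\Pra^{-1}\uu\cdot\nabla\uu]\le CY^2/\Pra=o(Q).
\]

Let $\uu_0$ be the divergence-free field that vanishes on the walls and has axial component $3Q(h^2-y^2)/(4h^3)$. Its stream function is $\pm\frac Q4(3y/h-y^3/h^3)$. Take the pressure $p_0(t)$ with $p_0'=-3Q/(2h^3)$. By \eqref{eq:slow}, $\uu_0$ solves the Stokes system with a force bounded by $C\varepsilon Q/h^3$. Hence $\vv=\uu-\uu_0$ solves it with a force $\ff$ such that
\begin{equation}\label{eq:f}
[\ff]\le\big(C\varepsilon+Cc_0+o(1)\big)Q.
\end{equation}
The constant multiplying $\varepsilon$ is absolute.

The field $\vv$ has zero flux. Therefore $\vv=\nabla^\perp\psi$, where $\psi$ and $\nabla\psi$ vanish on both walls. On almost every cross-section,
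\begin{equation}\label{eq:slice}
\int\big(h^{-4}\psi^2+h^{-2}|\nabla\psi|^2\big)dy\le C\int|\nabla^2\psi|^2dy.
\end{equation}
Fix $t_0\in I$ and a small $\kappa>0$, and set
\[
\omega(t)=h(t)^2\operatorname{sech}\Big(\kappa\int_{t_0}^t\frac{dt'}{h(t')}\Big).
\]
Then $h|\omega'|+h^2|\omega''|\le C(\kappa+\varepsilon)\omega$. Let $\zeta(t)$ be a smooth cutoff supported in $\hat I$ and equal to $1$ except within distance $b$ of its ends. Test the equation for $\vv$ with $\nabla^\perp(\zeta\omega\psi)$. If $\kappa$ and $\varepsilon$ are below an absolute constant, \eqref{eq:slice} absorbs the terms containing derivatives of $\omega$. Fix such a $\kappa$. Where $\zeta\ne1$ we have $\omega\le2e^{-\kappa\rho/(4b)}$, and the Dirichlet energy of $\vv$ there is at most $C\|\nabla\uu\|^2$. Consequently
\[
\int\omega|\nabla\vv|^2\le C\int\omega h^2|\ff|^2+Ce^{-\kappa n/(4c_1)}\Ra^2\le C[\ff]^2+1,
\]
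provided that $c_1\le\kappa/4$.

Now apply \eqref{eq:stokes} with $r=3$ near $t_0$, and use $W^{2,3}\subset C^1$. This gives $|\nabla\vv|\le C([\ff]+1)/h^2$ on the cross-section at $t_0$, and so $|\vv|\le C([\ff]+1)(h-|y|)/h^2$. The axial component of $\uu_0$ is at least $3Q(h-|y|)/(4h^2)$. By \eqref{eq:f}, the claim follows for small $\varepsilon$ and $c_0$.
\end{proof}

\begin{lemma}[The truncation is inactive]\label{Lem:Thermal}
We have $\|\vartheta\|_{L^3}\le\sigma$.
\end{lemma}

\begin{proof}
Fix $j$. Let $G_j$ be the union of the ducts between $p_j$ and $p_{j+1}$, which we may assume to be nonempty, and let $L_j$ be their total length. Set $\vartheta_j=(|T-T_j|-2\Lambda\rho)_+$ on all of $\Omega$. Then $\vartheta_j=|\vartheta|$ on $G_j$, and $\vartheta_j\le|T-T_d|$ on $B(p_j,2\rho)$.

We use two cutoffs. The first, $\xi$, vanishes on the supply side of the $j$th exchanger. Along each capillary of that exchanger, parametrized by $0\le t\le l$, it equals $(e^{t/r_n}-1)/(e^{l/r_n}-1)$. It equals $1$ on the return side, decreases with slope $1/L_j$ along the ducts of $G_j$, and is locally constant elsewhere. In particular it vanishes beyond the last of these ducts. The second cutoff is
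\[
\chi=\min\Big\{1,\max\Big\{\frac{\operatorname{dist}(x,\partial\Omega)}\delta,\ 2-\frac{|x-p_j|}\rho\Big\}\Big\},\qquad\delta=\Ra^{-1/2}=o(b).
\]
It equals $1$ on the $j$th exchanger, and $\vartheta_j\chi\in H^1_0(\Omega)$. Testing \eqref{eq:T} with $\operatorname{sgn}(T-T_j)\vartheta_j\xi\chi$ gives
\begin{equation}\label{eq:thermal}
\int_\Omega\xi\chi|\nabla\vartheta_j|^2+\int_\Omega\vartheta_j\nabla\vartheta_j\cdot\nabla(\xi\chi)=\frac12\int_\Omega\vartheta_j^2\,\uu\cdot\nabla(\xi\chi).
\end{equation}
Recall that $\vartheta_j\le C$, $\|\nabla\uu\|\le C\Ra$ and $\|\nabla T\|^2\le C\Ra$.

Let $S$ be the union of the capillaries of the $j$th exchanger. By (E1), $|\nabla\xi|\le(\xi+2e^{-n})/r_n$ on $S$. Both $\vartheta_j$ and $\uu$ vanish on the walls of $S$, and Poincar\'e's inequality holds on its cross-sections with constant $r_n$. Hence
\begin{align*}
\Big|\int_S\vartheta_j\nabla\vartheta_j\cdot\nabla\xi\Big|&\le\int_S\xi|\nabla\vartheta_j|^2+2e^{-n}\|\nabla T\|^2,\\
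\int_S\vartheta_j^2|\uu||\nabla\xi|&\le Cr_n\|\nabla T\|\,\|\nabla\uu\|.
\end{align*}
The first term on the right is absorbed by the first term of \eqref{eq:thermal}. The others tend to zero, because $e^{-n}\le\Ra^{-3}$ and $r_n\le2^{-n}\le\Ra^{-2}$.

The function $\xi\nabla\chi$ is supported in a layer of thickness $\delta$ along the walls of the tube. This layer has area at most $CL\delta$, and the $L^2$ norm of $\uu$ on it is at most $C\delta\|\nabla\uu\|$. Also $\int_{G_j}|\nabla\xi|^2\le2w/L_j\le1$. Thus
\[
\int_{\Omega\setminus S}\vartheta_j|\nabla\vartheta_j||\nabla(\xi\chi)|+\int_\Omega\vartheta_j^2\xi|\uu||\nabla\chi|\le C\Big(\frac{L\,\Ra}\delta\Big)^{1/2}+C(L\delta)^{1/2}\Ra\le CL^{1/2}\Ra^{3/4}.
\]
The only term of \eqref{eq:thermal} not yet estimated is $-\frac1{2L_j}\int_{G_j}\vartheta_j^2\chi u_\parallel$. Lemma \ref{Lem:Backflow}, the bound $L\le1/w$ and \eqref{eq:sizes} now give
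\[
\int_{G_j}\vartheta_j^2\,\chi\,(h-|y|)\le\frac{Cw^2L^{3/2}\Ra^{3/4}}Q\lesssim\Ra^{-1/4}w^{-7/2}.
\]
Let $\delta'=\Ra^{-1/8}w^{-5/4}\ge2\delta$. Where $h-|y|\ge\delta'$ we have $\chi=1$, and the rest of $G_j$ has area at most $2L\delta'$. Therefore $\int_{G_j}\vartheta_j^2\lesssim\Ra^{-1/8}w^{-9/4}$.

Sum over $j$, and use the boundedness of $\vartheta$ and $\sigma^3=\alpha^{11/3}w^2\ge w^{17/3}$. We find
\[
\sigma^{-3}\|\vartheta\|_{L^3}^3\lesssim\Ra^{-1/8}w^{-95/12}\lesssim\Ra^{-1/8+95/840}\to0.
\]
\end{proof}

\begin{theorem}[Steady circulation]\label{Thm:Circuit}
Under the assumptions of this section, for large $\Ra$ the Boussinesq system \eqref{eq:u}--\eqref{eq:bc} has a weak solution in the circuit $\Omega$ such that
\[
\|T-T_0\|^2\le C(\alpha^2+b\ell),\qquad\Nus\ge c\,\Ra\,P^2w^3/L.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{Lem:Thermal} we have $\widetilde T=T$, so $(\uu,T)$ solves the original system. The first estimate follows from \eqref{eq:L2} and Lemma \ref{Lem:Geometry}. The second follows from \eqref{eq:basicu} and \eqref{eq:flux}.
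\end{proof}

\section{Attainable temperatures and optimal mixing}\label{Sec:Main}
It remains to lay out circuits that satisfy \eqref{eq:hyp}. The next lemma fills prescribed regions with fluid at prescribed temperatures. All squares in this section are closed and have horizontal and vertical sides.

\begin{lemma}[Filling prescribed regions]\label{Lem:Fill}
Let $p^\pm$ satisfy \eqref{eq:unstable}. Partition a finite family of disjoint squares in $D$ into groups with unions $A_1,\dots,A_N$, and let $A=\bigcup A_i$. Suppose that $p^+,p^-,q_1,\dots,q_N$ are distinct points of $D\setminus A$, and let $0<m<|A|$. If \eqref{eq:regime} holds and $\Ra$ is large, there are $\Omega\in\mathcal O$ with $|\Omega|=m$ and a weak solution in $\Omega$ such that
\[
|\Omega\setminus A|+\sum_{i=1}^N\int_{\Omega\cap A_i}|T-T_d(q_i)|^2\,dx=O(\Ra^{-1/70}).
\]
The implied constant is independent of $\Gra$ and $\Pra$.
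\end{lemma}

\begin{proof}
Choose a simple closed polygon $\Gamma_0\subset D$, with horizontal and vertical sides, that visits in order $p^+$, $p^-$, $q_1$, the squares of $A_1$, $q_2$, the squares of $A_2$, and so on. We require each point to lie in the interior of a vertical side. We also require $\Gamma_0$ to meet each square exactly in its bottom side, which lies in the interior of a side of $\Gamma_0$. Such a polygon is obtained by joining the required segments one at a time. This is possible because removing finitely many disjoint, contractible, compact polygonal sets does not disconnect $D$.

Let $s=\Ra^{-1/70}$, and let $k$ be an integer to be fixed independently of $\Ra$. We modify $\Gamma_0$ in two ways to obtain $\Gamma$. First, we replace the bottom side of each square by a meander of vertical passes at spacing $s$, which fills the square up to a margin $O(s)$. Second, we take an arc of $\Gamma_0$ from just before $p^+$ to just after $p^-$ and replace it by a zigzag of $2k+1$ parallel copies at spacing $s$. The copies are joined to each other, and to the rest of $\Gamma_0$, by segments of total length $O(ks)$.

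On each copy that runs forward, mark the two points corresponding to $p^+$ and $p^-$. Mark also $q_1,\dots,q_N$. Put a duct on every vertical pass of the meanders and on every edge of the copies. Let $w=\nu s/2$, where $\nu$ ranges over a fixed compact subinterval of $(0,1)$ having $m/|A|$ in its interior.

The length of $\Gamma$ is $L=|A|/s+O(1)$. The meanders have $O(1/s)$ edges, and the zigzag has $O(k)$. If $n\rho\le s$, each of these edges has $h<w$ only along a length $O(s)$, apart from the joining segments already counted. Hence $\ell\le\ell_*$ for large $\Ra$, with a constant $\ell_*\ge2$ that does not depend on $k$. Put $\alpha=\ell_*/L$, and define $b$ and $\rho$ by \eqref{eq:param}. Then $\alpha\ge s$, $\alpha=O(s)$, $b=O(s^{4/3})$ and $n\rho=o(s)$. It follows that we have a circuit, that $\ell\le\alpha L$, and that $w+\rho\le\alpha$. Also $\Gra\,w^2\le\Ra^{1/40-1/35}\to0$.

By \eqref{eq:P}, as $\Ra\to\infty$ the pressure head converges to
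\[
k\,\big(T_d(p^+)-T_d(p^-)\big)(p^-_2-p^+_2)+P_0,
\]
where $p_2^\pm$ is the height of $p^\pm$ and $P_0$ does not depend on $k$. By \eqref{eq:unstable}, we can fix $k$ so large that $\alpha L=\ell_*\le c_0P$ for large $\Ra$. All the assumptions of Section \ref{Sec:Steady} then hold along any sequence of parameters satisfying \eqref{eq:regime} with $\Ra\to\infty$.

The area of the circuit is continuous in $\nu$ and equals $\nu|A|+O(s)$, so we can choose $\nu$ with $|\Omega|=m$. By construction, $|\Omega\setminus A|=O(s)$ and $T_0=T_d(q_i)$ on $\Omega\cap A_i$. Theorem \ref{Thm:Circuit} gives a solution with $\|T-T_0\|^2=O(s^{4/3})$.
\end{proof}

\begin{theorem}[Attainable temperatures]\label{Thm:Main}
Let $T_d$ be Lipschitz and not constant. The following statements are equivalent.
\begin{itemize}
\item[(a)] $T_d$ is not stably stratified.
\item[(b)] The set of attainable temperatures is all of $\mathcal K$.
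\item[(c)] Some constant temperature is attainable.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a), and let $\theta\in\mathcal K$ and $\eta>0$. Choose $p^\pm$ as in \eqref{eq:unstable}. Choose further distinct points $q_1,\dots,q_N\in D$ whose values $T_d(q_i)$ are $\eta$-dense in $[\inf T_d,\sup T_d]$. Average $\theta$ over the squares of a fine grid, and round each average to the nearest $T_d(q_i)$. Discard the squares that are not contained in $D$ or that contain one of the chosen points, and shrink the others slightly. This yields sets $A_i$ as in Lemma \ref{Lem:Fill} with
\[
|D\setminus A|<\eta^2,\qquad\sum_i\int_{A_i}|\theta-T_d(q_i)|^2\le C\eta^2.
\]
Apply the lemma with $m>|D|-\eta^2$. For large $\Ra$ we get $|D\setminus\Omega|<\eta^2$. Since $T$ and $\theta$ are bounded, we also get $\|T-\theta\|_{L^2(D)}\le C\eta$. This proves (b), and (b) clearly implies (c).

If $T_d$ is stably stratified, Theorem \ref{Thm:Stable} and weak compactness show that every attainable function lies in $T_d+H_0^1(D)$. This set contains a constant only if $T_d$ is constant on $\partial D$. A function of height with that property is constant in $D$. Thus (c) implies (a).
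\end{proof}

Under (a), the theorem identifies the limit of every design problem with a continuous cost $\mathcal F:L^2(D)\to\mathbb R$ and no area constraint. In the regime \eqref{eq:regime}, the infimum of $\mathcal F(T)$ over containers and steady states converges to $\inf_{\mathcal K}\mathcal F$ as $\Ra\to\infty$. For the variance we can keep the area constraint and obtain a rate.

\begin{theorem}[Perfect passive mixing]\label{Thm:Mixing}
Assume that $T_d$ is not stably stratified, and let $0<m<|D|$. There is $C_m>0$ such that, under \eqref{eq:regime} and for large $\Ra$,
\[
J_*(m)\le C_m\Ra^{-1/70}.
\]
If $T_d$ is also strictly increasing along some direction, then $J_*(m)\ge c_m\Ra^{-2/5}$ for some $c_m>0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{Lem:Fill} with $N=1$ and $|A|>m$, and use $J\le\|T-T_d(q_1)\|^2$. The lower bound is Theorem \ref{Thm:Lower}.
\end{proof}

Both bounds apply on the unit square to the wall temperature in the computations of \cite{CHMR}, which is a positive multiple of $x_1(1-x_1)(1-x_2)$. They also apply to heating from below, $T_d=1-x_2$, and to heating from the side, $T_d=x_1$.

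\begin{theorem}[Optimal exponent of the heat flux]\label{Thm:Flux}
Assume that $T_d$ is not stably stratified and that $\Gra$ remains bounded. For large $\Ra$, the supremum $\Nus^*$ of $\Nus$ over all $\Omega\in\mathcal O$ and all weak solutions satisfies
\[
c\,\frac{\Ra}{(\log\Ra)^6}\le\Nus^*\le C\,\Ra.
\]
\end{theorem}

\begin{proof}
The upper bound is part of \eqref{eq:basicu}. For the lower bound, fix a polygon $\Gamma$ whose only marked points are $p^+$ and $p^-$, and put a duct on every edge. The pressure head converges to $P_*=(T_d(p^+)-T_d(p^-))(p_2^--p_2^+)>0$ as $\rho\to0$. Take $\alpha=c_0P_*/(2L)$ and $\rho=\alpha L/(4n)$. By \eqref{eq:param}, $w$ is a constant multiple of $n^{-2}$, and $\ell=\alpha L/2+o(1)$. Hence \eqref{eq:hyp} holds, and Theorem \ref{Thm:Circuit} gives $\Nus\ge c\,\Ra\,n^{-6}$.
\end{proof}

\section{Conclusion}\label{Sec:Conclusion}
In the large Prandtl number regime \eqref{eq:regime}, and with holes and channels allowed, the steady temperature of a planar Boussinesq fluid can be prescribed in the limit $\Ra\to\infty$ by the shape of its container. The only obstructions are the maximum principle and stable stratification of the walls. In particular, when the wall temperature is not stably stratified, passive design drives the variance to zero at an algebraic rate. For such wall temperatures, no bound $\Nus\le C\Ra^\gamma$ with $\gamma<1$ holds uniformly over shapes and Prandtl numbers.

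Several questions remain open. We have not optimized the exponents $1/70$ and $1/40$, and the sharp decay rate of the variance is unknown. A fixed Prandtl number would require control of flows dominated by inertia. It would also be valuable to know whether the circulating states are stable, and whether a large open chamber can be made isothermal by modifying only a thin layer near its walls.

\end{document}
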